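# Low-Degree Noise Generator Functions for Differentially Private Multiparty Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiparty protocols for differential privacy commonly obtain additive noise by applying a deterministic function to secret-shared fair bits. We ask how the error depends on the degree of this function as an integer polynomial. For one integer-valued query of sensitivity $\Delta$ and $0<\delta\le\min\{\epsilon,1\}^2/100$, we determine the optimal root mean squared error for every degree $d$, up to a factor depending only on $d$. We also find the leading constants in three limits. For $d=1$, fixed $\epsilon$ and $\delta\to0$, the optimum is the Gaussian error $\Delta\sqrt{2\ln(1/\delta)}/\epsilon$. As $\epsilon\to0$ and $\delta/\epsilon\to0$, degree two attains the Laplace error $\sqrt2\Delta/\epsilon$, and no degree does better. For fixed $d\ge2$ and $\epsilon\to\infty$, the optimum is $c_d\Delta(2\epsilon)^{-d/2}$, where $c_d^2$ is $d!$ for odd $d$ and $2\cdot d!$ for even $d$. Against a passive minority, our quadratic function gives a three-round protocol whose error is within any fixed factor $1+\gamma$ of the Laplace error. For $\delta\le\epsilon\le1$ it uses one inner product and $O(\log(\Delta/\delta))$ shared bits, which is the optimal order for the number of bits.

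**Index Terms**—Differential privacy, secure multiparty computation, secret sharing, low-degree polynomials.

## 1 Introduction

Parties who release a statistic of their joint data can protect individuals by adding noise inside a secure multiparty computation (MPC). Eriguchi, Ichikawa, Kunihiro and Nuida [1], abstracting the approach of Dwork et al. [2], divide this task into two steps. The parties generate shares of uniformly random bits $b$, and then evaluate a deterministic *noise generator function* $h(b)$. No party has to be trusted to sample from a non-uniform distribution, so the approach is well suited to active security.

The functions of fair bits considered in [1], [2] lie at two extremes. The binomial mechanism adds up the bits. This requires no further interaction, but it consumes $\Omega(\Delta^2\epsilon^{-2}\log(1/\delta))$ bits and its error grows as $\delta$ decreases. The discrete Laplace generators have error $O(\Delta/\epsilon)$. However, they compare long strings of random bits with constants, and the protocols of [1] take 14 or 19 rounds.

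The degree of $h$ is a natural measure of its cost, since it controls the multiplicative depth needed to evaluate it. We therefore ask: *what is the least error of a noise generator function of degree $d$?* To our knowledge, this question has not been studied.

### 1.1 Our Results

Let $\sigma_d=\sigma_d(\epsilon,\delta,\Delta)$ be the infimum of the root mean squared error over generators of degree at most $d$ (Definition 2). All results concern additive noise, fair bits, degree over the integers and a single integer-valued query. For $0<\delta\le\min\{\epsilon,1\}^2/100$, we prove

$$\sigma_1=\Theta\left(\frac{\Delta\sqrt{\epsilon+\ln(1/\delta)}}{\epsilon}\right),\qquad \sigma_d=\Theta_d\left(\frac{\Delta}{\max\{\epsilon,\epsilon^{d/2}\}}\right)\quad(d\ge2).\tag{1}$$

#### 1.1.1 Linear Functions

No weighting of the bits beats the Gaussian mechanism to leading order as $\delta\to0$ with $\epsilon$ fixed. Weights do save randomness: the dependence of the number of bits on $\Delta/\epsilon$ falls from quadratic to logarithmic (Theorem 1).

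#### 1.1.2 Quadratic Functions

Degree two removes the dependence of the error on $\delta$. For any $\gamma\in(0,1]$, a function

$$h=A_1^2+A_2^2-A_3^2-A_4^2+W,$$

with $A_1,\dots,A_4,W$ affine in the bits, has error at most $(1+\gamma)\sqrt2\Delta/\epsilon$ (Theorem 2). With a passive minority and a sufficiently large field, shares of this noise take three rounds, including the two spent on the bits. For fixed $\gamma$ and $\delta\le\epsilon\le1$, the protocol uses $O(\log(\Delta/\delta))$ multiplications.

#### 1.1.3 Functions of Higher Degree

Degrees above two give no leading-order gain as $\epsilon\to0$ and $\delta/\epsilon\to0$. As $\epsilon\to\infty$, in contrast, each further degree reduces the error by a factor of order $\sqrt\epsilon$. We determine the leading constant, which depends on the parity of the degree (Theorem 3).

### 1.2 Related Work

Secure noise sampling has been improved through amortized biased coins [3], finite-precision samplers [4], lookup tables [5] and parallel coin flipping [6]; see [7] for benchmarks. These works approximate a prescribed distribution, whereas we optimize over all distributions available at a given degree. Kii et al. [8] also design noise for cheap evaluation, by adding values obliviously drawn from a table.

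The closest construction is due to Rastogi and Nath [9]. They obtain Laplace noise as a signed sum of four squared Gaussians, each aggregated from locally sampled Gaussians. We use the same identity. The new difficulty is that a sum of $O(\log(1/\delta))$ fair bits is far from $\delta$-close to a Gaussian. Moreover, squares of integers leave gaps in the support, and gaps can destroy privacy [6]. Integer combinations of narrow samples appear in Gaussian sampling for lattices [10]. Absorbing a bounded coupling error into additional noise is also a known device; see [11].

Optimal additive noise without a degree constraint is studied in [12], [13], and infinitely divisible noise for large $\epsilon$ in [14]. Mechanisms that are not additive can use less secret randomness [15], [16], and our bound on the number of bits does not apply to them. Generic two-round protocols exist for $\mathrm{NC}^1$ with polynomial overhead [17], so we do not claim that three rounds are necessary.

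## 2 Preliminaries

### 2.1 Notations

We write $\log$ for the binary logarithm, $y_+=\max\{y,0\}$, and $I_\Delta=\{u\in\mathbb Z:|u|\le\Delta\}$. The sensitivity $\Delta$ is a positive integer. Throughout, $\epsilon>0$ and $0<\delta\le1/2$. The standard deviation of $Z$ is $\mathrm{sd}(Z)$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. We identify a fair bit $b_i$ with the sign $\xi_i=2b_i-1$, which does not affect degrees.

### 2.2 Secure Multiparty Computation

We use the model and cost conventions of [1, Section 2.2]. There are $n$ parties holding Shamir shares over a prime field $\mathbb Z_q$, and $t<n/2$ of them are passively corrupted. Communication is counted in invocations of the multiplication protocol, and affine operations are free. A shared fair bit costs two rounds and two invocations [18]. An inner product costs one round and one invocation [19].

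Suppose that shares of $g(\boldsymbol x)$ and $h(b)$ are computed securely, and that $g(\boldsymbol x)+h(b)$ is $(\epsilon,\delta)$-differentially private for uniform $b$. Then the protocol opening this sum is $(\epsilon,\delta)$-differentially private against $t$ parties [1, Corollary 1]. The same holds against $t<n/3$ active corruptions if the subprotocols are actively secure [1, Proposition 5].

### 2.3 Moments of Polynomials

Let $Q$ be a real polynomial of degree at most $d$, let $\xi$ be a uniform sign vector, and let $p\ge2$. Bonami's inequality [20, Theorem 9.21] states that

$$\|Q(\xi)\|_p\le(p-1)^{d/2}\|Q(\xi)\|_2.\tag{2}$$

Let $Q_d$ be the homogeneous part of degree $d$, and $\nabla^kQ$ the tensor of $k$-th derivatives. We also use

$$\|Q(\xi)\|_p\le C_d\left(p^{d/2}\max_{\|x\|=1}|Q_d(x)|+p^{(d-1)/2}\sum_{k=0}^d\|\mathbb E\nabla^kQ(\xi)\|\right),\tag{3}$$

where $C_d$ depends only on $d$. This is a weakening of the moment bound of Adamczak and Wolff [21, Theorem 1.4]. Their bound has one term of order $p^{d/2}$, which involves the injective norm of $\nabla^dQ$ and gives the first term of (3) by polarization. All their other tensor norms are at most Euclidean norms.

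## 3 Noise Generator Functions of Bounded Degree

**Definition 1.** A real random variable $Z$ *$(\epsilon,\delta)$-hides* a set $\Sigma\subseteq\mathbb R$ if, for every $u\in\Sigma$ and every Borel set $S$,
$$\Pr[Z\in S]\le e^\epsilon\Pr[Z\in S+u]+\delta.$$

**Definition 2.** An *$(\epsilon,\delta,\Delta)$-generator* on $m$ bits is a function $h:\{0,1\}^m\to\mathbb Z$ with a scale $M\in\mathbb N$ such that $Z=(h(b)-\mathbb Eh)/M$ $(\epsilon,\delta)$-hides $I_\Delta$ for uniform $b$. Its *degree* is that of the multilinear polynomial representing $h$. Its *error* is $\mathrm{sd}(Z)$.

The condition says exactly that $g+Z$ is $(\epsilon,\delta)$-differentially private for every integer-valued $g$ of sensitivity at most $\Delta$. As in [1, Section 5], the parties open $Mg+h$ and rescale in the clear. By (2) and Markov's inequality, degree $d$ and error $\sigma$ imply $\Pr[|Z|>e\sigma(\ln(1/\beta))^{d/2}]\le\beta$ for $\beta\le e^{-2}$.

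**Remark.** The definition covers polynomials of degree $d$ over $\mathbb Z_q$ whose values on the cube have magnitude below $q/2^{d+1}$. Their $(d+1)$-fold differences are multiples of $q$ of magnitude below $q$, and hence vanish over $\mathbb Z$.

**Lemma 1.**

1. Hiding is preserved by adding an independent random variable.
2. If $Z$ is symmetric about zero and $(\epsilon,\delta)$-hides $[0,\tau]$, then it $(\epsilon,\delta)$-hides $[-\tau,\tau]$.
3. Let $H,H^*$ be integer random variables with $|H-H^*|\le k$. Suppose that $H^*$ $(\epsilon_0,\delta_0)$-hides $\Sigma$, and that $W$ is independent of $(H,H^*)$ and $(\epsilon_1,\delta_1)$-hides $I_k$. Then $H+W$ hides $\Sigma$ with parameters $\epsilon'=\epsilon_0+2\epsilon_1$ and $\delta'=e^{\epsilon'}(\delta_0+2\delta_1)$.

*Proof:* Item 1 follows by conditioning, and item 2 by replacing $S$ with $-S$. For item 3, conditioning on $(H,H^*)$ gives
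$$\Pr[H+W\in S]\le e^{\epsilon_1}\Pr[H^*+W\in S]+\delta_1,$$
and likewise with $H$ and $H^*$ exchanged. Apply this inequality, then item 1 to $H^*+W$, and then the exchanged inequality. □

The following bounds hold at every degree. The first is essentially known [12], [13].

**Proposition 1.** Consider an $(\epsilon,\delta,\Delta)$-generator on $m$ bits with error $\sigma$.

1. If $\epsilon\le1$ and $\delta\le\epsilon/100$, then $\sigma\ge\Delta/(3\epsilon)$. As $\epsilon\to0$ and $\delta/\epsilon\to0$, we have $\sigma\ge(1-o(1))\sqrt2\Delta/\epsilon$.
2. We have $m\ge\max\{\log(1/\delta),\log(\Delta/2)\}$.

*Proof:* Put $G_k=\Pr[Z\ge k\Delta]+\Pr[Z\le-k\Delta]$. Then $G_0\ge1$ and $G_k\le e^\epsilon G_{k+1}+2\delta$, so $G_k\ge e^{-k\epsilon}-2\delta/\epsilon$. Hence, for $x>0$,
$$\Pr[|Z|\ge x\Delta/\epsilon]\ge e^{-x-\epsilon}-2\delta/\epsilon.$$
Under the first hypothesis, this exceeds $1/9$ at $x=1$. For the limit, integrate the positive part against $2x\,dx$ and use $\int_0^\infty2xe^{-x}dx=2$.

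For item 2, let $\Omega$ be the support of $Z$. Hiding gives $\Pr[Z+u\notin\Omega]\le\delta$ for $u=1,\dots,\Delta$. Considering the largest point of $\Omega$ yields $2^{-m}\le\delta$. Summing over $u$ yields $(1-\delta)\Delta\le|\Omega|\le2^m$. □

## 4 Linear Noise Generator Functions

We stretch a short binomial distribution and interpolate it linearly by adding two uniform variables. Define
$$K(\epsilon,\delta)=\sqrt{2\ln(2/\delta)}+\sqrt{\epsilon+1}.$$

**Lemma 2.** Let $0<\eta\le1/3$, $K=K(\epsilon,\delta)$, $N=\lceil K^2/\eta^2\rceil$, $\tau=\epsilon(1-\eta)/(2\eta)$ and $L=2^\ell$. Let $W=LB+U+U'$, where $B\sim\mathsf{Bin}(N,1/2)$ and $U,U'$ are uniform on $\{0,\dots,L-1\}$, all independent. Then $W$ is linear in $N+2\ell$ fair bits, it $(\epsilon,\delta)$-hides $I_{\tau L}$, and
$$\mathrm{sd}(W)\le(1+2\eta)\tau LK/\epsilon.$$

*Proof:* Put $\beta_j=\Pr[B=j]$. Since $U+U'$ has the triangular distribution,
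$$\Pr[W=Lj+L-1+r]=\frac{(L-r)\beta_j+r\beta_{j+1}}{L^2}\qquad(0\le r\le L).$$
Call this range of values segment $j$. With $y=2j+1-N$, its midpoint is $\mathbb EW+Ly/2$. If $|y|\le\eta N$, then $\beta_{j+1}/\beta_j=(N+1-y)/(N+1+y)$, so
$$|\beta_{j+1}-\beta_j|\le\frac{2\eta}{1-\eta}\min\{\beta_j,\beta_{j+1}\}=\frac\epsilon\tau\min\{\beta_j,\beta_{j+1}\}.$$
Consecutive probabilities in such a segment thus differ by a factor of at most $1+\epsilon/(\tau L)$.

Let $a=\sqrt{2\ln(2/\delta)}$. By Hoeffding's inequality, $|W-\mathbb EW|\le L(a\sqrt N/2+1)$ except with probability $\delta$. A shift of at most $\tau L$ from such a value only meets segments with $|y|\le a\sqrt N+2\tau+3$. Since $s=\eta\sqrt N\ge K$, we have $s^2\ge sa+\epsilon+1$. Dividing by $\eta$ gives $\eta N\ge a\sqrt N+2\tau+3$. The shift therefore changes the probability by a factor of at most $e^\epsilon$, which proves hiding.

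Finally, $\mathrm{Var}(W)\le L^2(N+1)/4$ and $\eta\sqrt{N+1}\le(1+\eta^2)K$. The last claim follows from $(1+\eta^2)/(1-\eta)\le1+2\eta$. □

**Lemma 3.** Let $0<\eta\le1$ and $2\delta\le\eta(1-e^{-\epsilon})$. Every $(\epsilon,\delta,\Delta)$-generator of degree one has error
$$\sigma\ge\frac{\Delta}{(1+\eta)\epsilon}\left(\sqrt{2\ln\frac{\eta(1-e^{-\epsilon})}{2\delta}}-\frac2{\sqrt\eta}\right).$$

*Proof:* Write $Z=\sum_iw_i\xi_i$ and $\psi(s)=\ln\mathbb Ee^{sZ}=\sum_i\ln\cosh(sw_i)$. Then $\psi''\le\sigma^2$. Put
$$\theta=(1+\eta)\epsilon/\Delta,\qquad k=2/\sqrt\eta,\qquad a=\psi'(\theta)+k\sigma.$$
Under the law of $Z$ reweighted by $e^{\theta Z-\psi(\theta)}$, the mean is $\psi'(\theta)$ and the variance is at most $\sigma^2$. The event $Z>a$ therefore has reweighted probability $\pi\le\eta/4$.

Let $f(z)=\min\{1,e^{\theta(z-a-\Delta)}\}$. Integrating the hiding inequality over the level sets of $f$ gives $\mathbb E[f(Z+\Delta)-e^\epsilon f(Z)]\le\delta$. For $z\le a$, the integrand equals $(1-e^{-\eta\epsilon})e^{\theta(z-a)}$. For $z>a$, it is at least $-(e^\epsilon-1)f(z)\ge-(1-e^{-\epsilon})e^{\theta(z-a)}$. Since $1-e^{-\eta\epsilon}\ge\eta(1-e^{-\epsilon})$,
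$$\delta\ge(1-e^{-\epsilon})\bigl(\eta(1-\pi)-\pi\bigr)e^{\psi(\theta)-\theta a}\ge\frac\eta2(1-e^{-\epsilon})e^{\psi(\theta)-\theta a}.$$
Moreover,
$$\theta a-\psi(\theta)=\int_0^\theta s\psi''(s)\,ds+k\theta\sigma\le\frac{(\theta\sigma+k)^2}{2}.$$
Solving for $\sigma$ finishes the proof. □

**Theorem 1.** For $0<\gamma\le1$ and $K=K(\epsilon,\delta)$, there is an $(\epsilon,\delta,\Delta)$-generator of degree one with error at most $(1+\gamma)K\Delta/\epsilon$ on
$$\lceil16K^2/\gamma^2\rceil+2\lceil\log(1+3\Delta/\epsilon)\rceil$$
bits. For fixed $\epsilon$ and $\delta\to0$, we have $\sigma_1=(1+o(1))\Delta\sqrt{2\ln(1/\delta)}/\epsilon$.

*Proof:* Apply Lemma 2 with $\eta=\gamma/4$ and $\ell=\lceil\log(1+3\Delta/\epsilon)\rceil$. Take $h=W$ and $M=\lfloor\tau L/\Delta\rfloor$. Since $\tau L/\Delta\ge1/\eta$, we have $M\ge(1-\eta)\tau L/\Delta$. The error bound follows from $(1+2\eta)/(1-\eta)\le1+\gamma$. For the limit, combine it with Lemma 3, letting first $\delta$ and then $\eta,\gamma$ tend to zero. □

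## 5 Quadratic Noise Generator Functions

We first analyze a continuous variable and then replace it by fair bits.

### 5.1 A Substitute for the Gaussian Distribution

For an even integer $\nu\ge2$, define
$$X=\xi_1+\dots+\xi_{\nu-1}+V_1+V_2+V_3,$$
where the $V_i$ are uniform on $[-1,1]$ and all summands are independent. The variables $X_1,X_2,\dots$ denote independent copies of $X$. We control the logarithmic derivative of its density, which is enough for privacy.

**Lemma 4.** The variance of $X$ is $\nu$, and its even moments are at most those of $\mathcal N(0,\nu)$. In particular, $\Pr[X^2>\nu\Lambda]\le2e^{-\Lambda/2}$ for $\Lambda>0$. Its density $p$ is even and continuously differentiable, and
$$0\le-\frac{p'(x)}{p(x)}\le\frac{\nu x}{\nu^2-x^2}\qquad(0\le x<\nu).\tag{4}$$

*Proof:* The variables $\xi_i$ and $\sqrt3V_i$ are symmetric with variance one. Their $2k$-th moments, $1$ and $3^k/(2k+1)$, are at most $(2k-1)!!$. Expanding powers of $X$ proves the moment claims, and Chernoff's bound gives the tail.

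Write $x=y+2s$ with $y$ even, $0\le y\le\nu-2$ and $0\le s<1$. Let $a,b,c$ be the probabilities that $\sum_i\xi_i$ equals $y-1,y+1,y+3$. The density of $V_1+V_2+V_3$ is a quadratic spline, which gives
$$2p(x)=\frac{a+b}2(1-s)^2+2bs(1-s)+\frac{b+c}2s^2.$$
Put $u_0=y/\nu$, $u_1=(y+2)/\nu$, $\alpha=1/(1-u_0)$ and $\beta=1/(1+u_1)$. Ratios of adjacent binomial coefficients give $(a+b)/2=\alpha b$ and $(b+c)/2=\beta b$. Differentiating,
$$-\frac{p'(x)}{p(x)}=\frac{(1-s)\alpha u_0+s\beta u_1}{D},\qquad D=\alpha(1-s)^2+2s(1-s)+\beta s^2.$$
The numerator is nonnegative and equals
$$\bigl((1-s)\alpha+s\beta\bigr)\frac x\nu-s(1-s)(\alpha-\beta)(u_1-u_0),$$
where the subtracted term is nonnegative. Since $(\alpha+\beta)/2\le1/(1-u_0^2)$,
$$(1-s)\alpha+s\beta=\alpha(1-s)^2+(\alpha+\beta)s(1-s)+\beta s^2\le\frac D{1-u_0^2}.$$
Now (4) follows from $u_0\le x/\nu$. □

**Lemma 5.** Let $\Gamma=(X_1^2+X_2^2)/(2\nu)$, and let $\Gamma'$ be an independent copy.

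1. We have $\mathrm{Var}(\Gamma)\le1$ and $\mathbb Ee^{\theta\Gamma}\le1/(1-\theta)$ for $0\le\theta<1$. In particular, $\Pr[\Gamma>\Lambda]\le2e^{-\Lambda/2}$.
2. For $0<r\le r'<\nu/2$, the density of $\Gamma$ satisfies
$$f_\Gamma(r)\le f_\Gamma(r')\exp\left(\frac{r'-r}{1-2r'/\nu}\right).$$
3. If $\Pr[\Gamma>\Lambda]\le\delta_0$ and $2(\Lambda+\tau_0)\le\eta\nu$ with $\eta<1$, then $\Gamma-\Gamma'$ $(\tau_0/(1-\eta),\delta_0)$-hides $[-\tau_0,\tau_0]$.

*Proof:* By Lemma 4, $\Gamma$ has mean one and its moments are at most those of a standard exponential variable. This proves item 1.

In polar coordinates, $f_\Gamma(r)=\nu\int_0^{2\pi}p(x_1)p(x_2)\,d\omega$ with $(x_1,x_2)=\sqrt{2\nu r}(\cos\omega,\sin\omega)$. For each $\omega$, inequality (4) gives
$$-\frac{\partial}{\partial r}\ln\bigl(p(x_1)p(x_2)\bigr)\le\frac{\nu(x_1^2+x_2^2)}{2r(\nu^2-2\nu r)}=\frac1{1-2r/\nu}.$$
Integration proves item 2. Applying it on the event $\Gamma\le\Lambda$ shows that $\Gamma$ hides $[0,\tau_0]$ with the parameters of item 3. Items 1 and 2 of Lemma 1 complete the proof. □

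### 5.2 Discretization

**Lemma 6.** Let $P\in\mathbb Z[x_1,\dots,x_k]$ have degree at most $d$, where $d\ge1$. Let $G\ge1$ bound $\sum_i|\partial_iP|$ on $[-\nu-2,\nu+2]^k$. Suppose that $P(X_1,\dots,X_k)$ $(\epsilon_0,\delta_0)$-hides $[-\tau,\tau]$ and has standard deviation at most $\sigma$.

Let $0<\epsilon_1\le1$, $K=K(\epsilon_1,\delta_1)$ and $L=2^\ell\ge2$, and assume $M=\lfloor\tau L^d/\Delta\rfloor\ge1$. With $\epsilon',\delta'$ as in Lemma 1, there is an $(\epsilon',\delta',\Delta)$-generator
$$h=L^dP(A_1/L,\dots,A_k/L)+W$$
of scale $M$, where the $A_i$ and $W$ are affine. It uses
$$k(\nu-1+3\ell)+\lceil9K^2\rceil+2\lceil\log(4GL^{d-1}/\epsilon_1)\rceil\tag{5}$$
bits, and its error is at most
$$\frac{L^d}M\sqrt{\left(\sigma+\frac{3G}L\right)^2+\left(\frac{14GK}{\epsilon_1L}\right)^2}.\tag{6}$$
For $0<\eta<1$, this is at most $\frac{1+\eta}{1-\eta}\cdot\frac{\Delta\sigma}\tau$ whenever
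$$L\ge\max\left\{\frac\Delta{\eta\tau},\frac{17GK}{\eta\epsilon_1\sigma}\right\}.\tag{7}$$

*Proof:* Let the $A_i$ be independent copies of
$$A=L\sum_{j=1}^{\nu-1}\xi_j+\sum_{v=1}^3\sum_{j=0}^{\ell-1}2^j\xi_{v,j}.$$
Each inner sum on the right is uniform on the odd integers in $(-L,L)$. Adding an independent uniform variable on $[-1,1]$ makes it uniform on $[-L,L]$. We can thus couple the variables so that $|A_i/L-X_i|\le3/L$, with both $A_i/L$ and $X_i$ in $[-\nu-2,\nu+2]$.

Define the integers $H=L^dP(A_1/L,\dots,A_k/L)$ and $H^*=\lfloor L^dP(X_1,\dots,X_k)\rfloor$. The mean value theorem gives
$$|H-L^dP(X_1,\dots,X_k)|\le3GL^{d-1},\qquad|H-H^*|\le4GL^{d-1}.$$
Rounding down commutes with integer shifts, so $H^*$ $(\epsilon_0,\delta_0)$-hides $I_{M\Delta}$.

Take an independent $W$ from Lemma 2 with privacy parameters $(\epsilon_1,\delta_1)$. In that lemma, use $1/3$ for $\eta$, and use for $L$ the least power of two that is at least $4GL^{d-1}/\epsilon_1$. Then $W$ hides $I_{4GL^{d-1}}$ and $\mathrm{sd}(W)\le14GKL^{d-1}/\epsilon_1$.

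Item 3 of Lemma 1 proves privacy. Counting bits gives (5), and $\mathrm{Var}(h)=\mathrm{Var}(H)+\mathrm{Var}(W)$ gives (6). Under (7), the square root in (6) is at most $(1+\eta)\sigma$, and $M\ge(1-\eta)\tau L^d/\Delta$. □

### 5.3 The Protocol

**Theorem 2.** For $0<\gamma\le1$, there is an $(\epsilon,\delta,\Delta)$-generator $h=A_1^2+A_2^2-A_3^2-A_4^2+W$, with the $A_i$ and $W$ affine, whose error is at most $(1+\gamma)\sqrt2\Delta/\epsilon$. It uses
$$m=O\left(\frac{\epsilon+\log(1/\delta)}\gamma+\log\left(2+\frac\Delta\epsilon\right)\right)$$
bits. Both $M$ and $\max|h|$ are polynomially bounded in $\Delta,\epsilon,1/\epsilon,1/\gamma$ and $\log(1/\delta)$.

*Proof:* Set
$$\eta=\gamma/9,\quad\epsilon_0=(1-2\eta)\epsilon,\quad\epsilon_1=\eta\min\{\epsilon,1\},\quad\delta_0=\delta_1=\delta e^{-\epsilon}/3.$$
Let $\tau_0=(1-\eta)\epsilon_0$ and $\Lambda=2\ln(2/\delta_0)$. Let $\nu$ be the least even integer that is at least $2(\Lambda+\epsilon)/\eta$.

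For $P=x_1^2+x_2^2-x_3^2-x_4^2$, we have $P(X_1,\dots,X_4)=2\nu(\Gamma-\Gamma')$. By Lemma 5, the hypotheses of Lemma 6 hold with $\tau=2\nu\tau_0$, $\sigma=2\sqrt2\nu$ and $G=8(\nu+2)$. Take the least $L$ allowed by (7). Then $\epsilon'\le\epsilon$ and $\delta'\le\delta$, and the error is at most
$$\frac{1+\eta}{(1-\eta)^2(1-2\eta)}\cdot\frac{\sqrt2\Delta}\epsilon\le\frac{1+\eta}{1-4\eta}\cdot\frac{\sqrt2\Delta}\epsilon\le(1+\gamma)\frac{\sqrt2\Delta}\epsilon.$$
Here $K^2=O(\epsilon+\log(1/\delta))$, $\nu=O((\epsilon+\log(1/\delta))/\gamma)$ and $L=O(K(2+\Delta/\epsilon)/\gamma^2)$. The remaining claims follow from (5) and the definitions of $h$ and $M$. □

> **Input.** Shares $[\![g(\boldsymbol x)]\!]$.
>
> **Output.** $g(\boldsymbol x)+(h(b)-\mathbb Eh)/M$.
>
> **Protocol.**
> 1. Generate shared fair bits $[\![b_1]\!],\dots,[\![b_m]\!]$ in parallel.
> 2. Locally compute $[\![A_1]\!],\dots,[\![A_4]\!]$ and $[\![W]\!]$.
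> 3. Compute the inner product $[\![H]\!]$ of $(A_1+A_3,A_2+A_4)$ and $(A_1-A_3,A_2-A_4)$.
> 4. Open $y=Mg(\boldsymbol x)+H+W$ and output $(y-\mathbb Eh)/M$.

Fig. 1: The protocol based on the quadratic generator

**Corollary 1.** Let $g$ be integer-valued with sensitivity $\Delta$ and $|g|\le R$. Let $q>\max\{n,2(MR+\max|h|)\}$ be prime. The protocol in Fig. 1 is $(\epsilon,\delta)$-differentially private against $t<n/2$ passive corruptions and has the error of Theorem 2. Steps 1–3 take three rounds and $2m+1$ invocations. With actively secure subprotocols, the same privacy and error hold against $t<n/3$ active corruptions.

*Proof:* The opened value does not wrap around. Apply the facts in Section 2.2 to $Mg$ and $h$. □

## 6 Noise Generator Functions of Higher Degree

Put $c_d=\sqrt{d!}$ for odd $d$ and $c_d=\sqrt{2\cdot d!}$ for even $d$.

### 6.1 The Lower Bound

Privacy forces the noise to come near both $\Delta$ and $-\Delta$ with probability about $e^{-\epsilon}$. A form of odd degree can reach both values along one line, whereas a form of even degree needs two directions. This accounts for the factor $\sqrt2$. The constant for odd $d$ corresponds to Major's tail bound for homogeneous polynomials [22]. To handle both tails together, we use a greedy decomposition in the style of Frieze and Kannan [23].

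**Proposition 2.** Let $\delta\le1/4$ and $d\ge1$. If $\epsilon\ge1$, then $\sigma_d\ge\Delta\epsilon^{-d/2}/(2e)$. For fixed $d$ and $\epsilon\to\infty$, uniformly in $\delta$ and $\Delta$,
$$\sigma_d\ge(1-o(1))c_d\Delta(2\epsilon)^{-d/2}.$$

*Proof:* Let $Z(\xi)$ be the noise of a generator with error $\sigma$, written as a multilinear polynomial. If $\Pr[|Z|<\Delta/2]\ge3/4$, hiding gives $\Pr[Z>\Delta/2]\ge e^{-\epsilon}/2$. Otherwise $\Pr[|Z|\ge\Delta/2]>1/4$. In both cases $\|Z\|_{1+\epsilon}\ge\Delta/(2e)$, and (2) gives the first claim.

For the second, fix $0<\eta<1$ and let $\epsilon$ be sufficiently large in terms of $\eta$ and $d$. Write the degree-$d$ part of $Z$ as $\langle\mathbf a,x^{\otimes d}\rangle$ with $\mathbf a$ symmetric. Parseval's identity gives $\|\mathbf a\|\le\sigma/\sqrt{d!}$.

Start with $\mathbf r=\mathbf a$. While some unit vector $v$ satisfies $|\langle\mathbf r,v^{\otimes d}\rangle|>\eta\sigma$, subtract from $\mathbf r$ its projection onto $v^{\otimes d}$. Each step decreases $\|\mathbf r\|^2$ by more than $\eta^2\sigma^2$. We obtain
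$$\mathbf a=\sum_{j=1}^Jw_jv_j^{\otimes d}+\mathbf r,\qquad J\le\eta^{-2},\quad|w_j|\le\sigma,\quad|\langle\mathbf r,x^{\otimes d}\rangle|\le\eta\sigma\|x\|^d.$$

Let $Q(x)=Z(x)-\sum_jw_j\langle v_j,x\rangle^d$, so that $Q_d(x)=\langle\mathbf r,x^{\otimes d}\rangle$. For $0\le k\le d$, Parseval's identity gives $\|\mathbb E\nabla^kZ\|\le\sqrt{k!}\,\sigma$. The expected $k$-th derivative of $\langle v_j,x\rangle^d$ is
$$\frac{d!}{(d-k)!}\,\mathbb E\bigl[\langle v_j,\xi\rangle^{d-k}\bigr]\,v_j^{\otimes k},$$
which has norm $O_d(1)$ by (2). Hence (3) with $p=\epsilon\ge\eta^{-6}$ gives $\|Q(\xi)\|_\epsilon=O_d(\eta\sigma\epsilon^{d/2})$. By Markov's inequality, except with probability $e^{-2\epsilon}$,
$$|Q(\xi)|=O_d(\eta\sigma\epsilon^{d/2}).\tag{8}$$

Let $\Pi$ be the orthogonal projection onto the span of the $v_j$, and let $\zeta$ be a standard Gaussian vector in that span. For $0<\theta<1$,
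$$\mathbb Ee^{\theta\|\Pi\xi\|^2/2}=\mathbb Ee^{\sqrt\theta\langle\zeta,\xi\rangle}\le\mathbb Ee^{\theta\|\zeta\|^2/2}\le(1-\theta)^{-J/2}.$$
Take $\theta=1/(1+\eta)$. Except with probability $(1+1/\eta)^{J/2}e^{-(1+\eta)\epsilon}$,
$$\|\Pi\xi\|\le\rho:=(1+\eta)\sqrt{2\epsilon}.\tag{9}$$
For large $\epsilon$, the two exceptional probabilities add up to less than $e^{-\epsilon}/2$.

By Chebyshev's inequality, $\Pr[|Z|\le2\sigma]\ge3/4$. Hiding implies that each of the events $|Z-\Delta|\le2\sigma$ and $|Z+\Delta|\le2\sigma$ has probability at least $e^{-\epsilon}/2$. They therefore contain points $\xi^+$ and $\xi^-$, respectively, that satisfy (8) and (9). For $x_\pm=\Pi\xi^\pm$,
$$\langle\mathbf a,x_\pm^{\otimes d}\rangle=Z(\xi^\pm)-Q(\xi^\pm)+\langle\mathbf r,x_\pm^{\otimes d}\rangle=\pm\Delta+O_d(\eta\sigma\epsilon^{d/2}).$$
On the other hand,
$$\|x_+^{\otimes d}-x_-^{\otimes d}\|^2=\|x_+\|^{2d}+\|x_-\|^{2d}-2\langle x_+,x_-\rangle^d$$
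is at most $4\rho^{2d}$ for odd $d$ and at most $2\rho^{2d}$ for even $d$. The Cauchy–Schwarz inequality now yields
$$2\Delta\le2\sigma\rho^d/c_d+O_d(\eta\sigma\epsilon^{d/2}).$$
Since $\eta$ was arbitrary, the claim follows. □

### 6.2 The Upper Bound

**Proposition 3.** Fix $d\ge2$ and $\gamma>0$. For all $\epsilon$ sufficiently large in terms of $d$ and $\gamma$, and all $\delta,\Delta$, there is an $(\epsilon,\delta,\Delta)$-generator of degree at most $d$ with error at most $(1+\gamma)c_d\Delta(2\epsilon)^{-d/2}$. It uses $O_{d,\gamma}(\epsilon+\log(\Delta/\delta))$ bits.

*Proof:* Let $\mathrm{He}$ be the monic Hermite polynomial of degree $d$. It has integer coefficients, the parity of $d$, and variance $d!$ under $\mathcal N(0,1)$. For odd $d$, put $Y=X/\sqrt\nu$ and $\mathcal I=\mathbb R$. For even $d$, put $Y=|X|/\sqrt\nu$ and $\mathcal I=[0,\infty)$.

Choose a twice continuously differentiable function $\varphi$ on $\mathcal I$ that has positive derivative and agrees with $\mathrm{He}$ outside a bounded interval. There is $B=B(d)\ge1$ with $|\varphi-\mathrm{He}|\le B$ and $|\varphi''/\varphi'|\le B$. Let $\eta\le1/4$ be the reciprocal of an integer. Choose $a=a(d,\eta)$ such that $\varphi'(y)\ge(1-\eta)d|y|^{d-1}$ for $|y|\ge a$. Set
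$$\kappa=2(1-2\eta)\epsilon,\quad\tau=(1-\eta)\kappa^{d/2}-2a^d,\quad\delta_0=\delta e^{-\epsilon}/3,\quad\Lambda=2\ln(4/\delta_0).$$
Let $\nu$ be the least even square that is at least $2(\Lambda+\kappa+4B/\eta)/\eta$.

We first show that $F=\mathrm{He}(Y)+\eta\Gamma$, with $\Gamma$ independent of $Y$, $(\epsilon-2,\delta_0)$-hides $[0,\tau]$. For $u\in[0,\tau]$, map $(y,r)$ to $(y',r')$ by
$$\varphi(y')=\varphi(y)+(u-2B)_+,\qquad\mathrm{He}(y')+\eta r'=\mathrm{He}(y)+\eta r+u.$$
This map is injective, increases $F$ by $u$, and has Jacobian determinant $\varphi'(y)/\varphi'(y')$. The bound on $|\varphi-\mathrm{He}|$ gives $0\le r'-r\le4B/\eta$. The choice of $a$ gives
$$0\le(y')^d-y^d\le\frac{\tau+2a^d}{1-\eta}=\kappa^{d/2}.$$
By the subadditivity of $z^{1/d}$ and $z^{2/d}$ on $[0,\infty)$,
$$y'-y\le2\sqrt\kappa,\qquad(y'_+)^2-y_+^2\le\kappa.$$

By Lemmas 4 and 5, the event $\{Y^2\le\Lambda,\ \Gamma\le\Lambda\}$ has probability at least $1-\delta_0$. For $(y,r)$ in this event, we have $2r'\le\eta\nu$, and $z^2\le\eta\nu$ for all $z\in[y,y']$. By (4), the density $f$ of $Y$ satisfies $-(\ln f)'(z)\le z_+/(1-\eta)$ on $[y,y']$. Together with item 2 of Lemma 5, this gives
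$$\ln\frac{f(y)f_\Gamma(r)\varphi'(y')}{f(y')f_\Gamma(r')\varphi'(y)}\le\frac\kappa{2(1-\eta)}+\frac{4B}{\eta(1-\eta)}+2B\sqrt\kappa.$$
The right side is at most $(1-\eta)\epsilon+O_{d,\eta}(\sqrt\epsilon)$, and hence at most $\epsilon-2$ for large $\epsilon$. A change of variables proves the claim about $F$.

Let $Z^*=F-\eta\Gamma'$ for odd $d$ and $Z^*=F-F'$ for even $d$, where $\Gamma'$ and $F'$ are independent copies. In both cases $Z^*$ is symmetric, so it $(\epsilon-2,\delta_0)$-hides $[-\tau,\tau]$ by Lemma 1.

As $\nu\to\infty$, the moments of $X/\sqrt\nu$ converge to the Gaussian moments, by the central limit theorem and Lemma 4. Since $\nu\ge\epsilon$, we get $\mathrm{sd}(Z^*)\le c_d+2\eta$ for large $\epsilon$. We also have $\tau\ge(1-2\eta)\kappa^{d/2}$ for large $\epsilon$.

Finally, $2\eta^{-1}\nu^{d/2}Z^*$ is an integer polynomial of degree $d$ in at most six copies of $X$, with $G=O_{d,\eta}(\nu^d)$. Apply Lemma 6 with $\epsilon_1=1$, $\delta_1=\delta_0$ and the least $L$ allowed by (7). The error is at most $(1+O_d(\eta))c_d\Delta(2\epsilon)^{-d/2}$, and (5) is $O_{d,\eta}(\nu+\log\Delta)$. It remains to choose $\eta$ small enough. □

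**Theorem 3.** The estimates (1) hold whenever $0<\delta\le\min\{\epsilon,1\}^2/100$. Moreover, for fixed $d\ge2$ and uniformly in $\Delta$,
$$\sigma_d=\begin{cases}(1+o(1))\sqrt2\,\Delta/\epsilon,&\epsilon\to0\text{ and }\delta/\epsilon\to0,\\[2pt](1+o(1))\,c_d\,\Delta(2\epsilon)^{-d/2},&\epsilon\to\infty,\text{ uniformly in }0<\delta\le1/4.\end{cases}$$

*Proof:* The first limit follows from Proposition 1 and Theorem 2, and the second from Propositions 2 and 3.

For $d\ge2$, the lower bound in (1) is Proposition 1 when $\epsilon\le1$ and Proposition 2 when $\epsilon\ge1$. The upper bound is Proposition 3 when $\epsilon$ exceeds a constant depending on $d$, and Theorem 2 otherwise.

For $d=1$, the upper bound is Theorem 1. The hypothesis implies $1-e^{-\epsilon}\ge5\sqrt\delta$ and $\delta\le1/100$. Lemma 3 with $\eta=1$ then gives
$$\sigma_1\ge\frac\Delta{2\epsilon}\left(\sqrt{\ln(1/\delta)}-2\right)\ge\frac{\Delta\sqrt{\ln(1/\delta)}}{30\epsilon}.$$
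This suffices for $\epsilon\le1$. For $\epsilon\ge1$, combine it with $\sigma_1\ge\Delta/(2e\sqrt\epsilon)$ from Proposition 2. □

## 7 Comparison

### 7.1 Round and Communication Complexity

Table 1 compares passively secure generation of one shared sample, for $\epsilon\le1$, $\delta\le\epsilon^2/100$ and fixed $\gamma$. The earlier discrete Laplace rows follow [1, Table 1]. In them, $\lambda\ge\log(1/\delta)$ is the precision of the biased coins, and $T$ is the truncation range, roughly $(\Delta/\epsilon)\ln(1/\delta)$.

TABLE 1: Protocols generating noise from shared fair bits

| Generator | Rounds | Invocations | Order of error |
|---|---|---|---|
| Binomial [2] | 2 | $\Omega(\Delta^2\epsilon^{-2}\log(1/\delta))$ | at least $\Delta\sqrt{\log(1/\delta)}/\epsilon$ |
| Theorem 1 | 2 | $O(\log(\Delta/\delta))$ | $\Delta\sqrt{\log(1/\delta)}/\epsilon$ |
| Discrete Laplace [2] | $2\lceil\log\lambda\rceil+11$ | $O(\lambda\log T+\log q)$ | $\Delta/\epsilon$ |
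| [1, Theorem 1] | 19 | $O(\lambda\log T+\log q)$ | $\Delta/\epsilon$ |
| [1, Theorem 2] | 14 | $O(\lambda T)$ | $\Delta/\epsilon$ |
| Theorem 2 | 3 | $O(\log(\Delta/\delta))$ | $\Delta/\epsilon$ |

By Proposition 1, no generator of any degree uses asymptotically fewer bits than ours in this range. The table does not address amortization over many samples, as in [3].

### 7.2 Concrete Comparison

Take $\epsilon=0.5$, $\delta=2^{-60}$, $\Delta=1$ and $q=2^{61}-1$, as in [1]. Choose $\nu=500$, $\tau_0=0.384$, $\epsilon_1=0.01$, $\ell=19$ and $\delta_0=\delta_1=\delta e^{-\epsilon}/3$. Item 1 of Lemma 5 with $\theta=0.98$ permits $\Lambda=49$, and item 3 with $\eta=0.2$ gives $\epsilon_0=0.48$.

By (5) and (6), the quadratic generator uses 3,273 bits and has error below 3.7. Its protocol takes three rounds and 6,547 invocations. The formulas in [1, Section 6.1.3] give more than 22,000 invocations for the 19-round protocol and more than 90,000 for the 14-round protocol.

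The saving has two costs. The error is about 31% above the Laplace value $2\sqrt2$, a gap that larger $\nu$ and smaller $\epsilon_1$ (with a correspondingly larger $\ell$) reduce. Also, the scale $M=384\cdot2^{38}$ occupies much of the field. This $q$ accommodates $|g|\le9{,}000$, and substantially larger ranges need a larger prime.

## 8 Conclusion

For $0<\delta\le\min\{\epsilon,1\}^2/100$, we have determined the order of the least error of additive noise computed from fair bits by an integer polynomial of any fixed degree. Linear functions are confined to Gaussian accuracy. A single inner product reaches Laplace accuracy, with the optimal order of random bits when $\epsilon\le1$. Further degrees improve the order of the error only for large $\epsilon$, where the optimum is asymptotic to $c_d\Delta(2\epsilon)^{-d/2}$.
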